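# Can Soft Selection Extrapolate? The Minimax Rate of Training Data Weighting under Smooth Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether training data selection can anticipate a data drift. In the soft selection problem of Matsuno (2025), $T$ past samples receive nonnegative weights before the hypothesis class is known, and the trained model is tested on future data. We determine the minimax excess cross-entropy risk, up to constant factors, when the joint density is $\beta$-smooth in time ($\beta>1$) and $s$-smooth in a $d$-dimensional input. For a fixed horizon and class size, sliding windows guarantee $T^{-1/3}$. Negative weights, or advance knowledge of the class, give $T^{-\beta/(2\beta+1)}$. Soft selection has neither, and we show that it attains this rate if and only if $s\ge d/2$. Otherwise its optimal rate is
$$T^{-\frac{\beta(d+2s)}{3\beta d+(2\beta+4)s}}.$$
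We also obtain the sharp dependence on the horizon and the class size. Our optimal weights use a joint density ratio estimated on a grid that can have far more cells than samples.

**Keywords:** Training data selection; data drift; joint density ratio estimation; minimax rate

## 1. Introduction

A model deployed on a data stream is trained on the past and used in the future. Matsuno (2025) formulates the preparation of its training data as *soft selection*, in which each past sample receives a weight and the weighted cross-entropy is then minimized. The formulation has three features. The weights are nonnegative. They are fixed before the hypothesis class, since training may be left to an AutoML tool. The trained model is evaluated on the next $M$ time steps.

The method proposed there, TSJD, aims at the average distribution of the last $N$ steps, so the gap between that distribution and the future remains in its error bound. When the drift is smooth, most of this gap is a trend. We therefore ask: **how much of a trend can be extrapolated by selection alone?**

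Classical extrapolation gives negative weights to older observations, which selection forbids. If the hypothesis class were known, we could look for nonnegative weights that imitate the signed ones on that class, but this is forbidden too. What remains is to let a weight depend on the input and label of its sample, as a joint density ratio does. We determine how much this freedom achieves.

Our contributions are as follows.

- We construct nonnegative weights that extrapolate the drift without knowing the hypothesis class (Section 3). For all $\beta>1$, $s>0$ and $d$, they improve polynomially on the cube-root guarantee of sliding windows.
- We prove a matching lower bound for every soft selection rule, with no logarithmic gap (Section 4).
- We show that dropping either restriction on the weights restores the classical extrapolation rate. Together, the restrictions cost a power of $T$ exactly when $s<d/2$, for a fixed horizon and class size (Section 4).

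All proofs are in the appendices.

## 2. Preliminary

### 2.1. Problem Formulation

Let $\mathcal Z=[0,1]^d\times[K]$ with $K\ge2$, and let $\mu$ be the uniform probability measure on $\mathcal Z$. We observe independent samples $z_t=(\mathbf x_t,y_t)\sim p_t$ for $t\in[T]$, where densities are taken with respect to $\mu$. The test density is $p_{\rm te}=\frac1M\sum_{t=T+1}^{T+M}p_t$, with $1\le M\le T/2$.

For $\alpha>0$, the norm $\|f\|_{C^\alpha}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of the derivatives of order $\lceil\alpha\rceil-1$.

**Assumption 1 (Smooth drift)** *Fix $\beta>1$, $s>0$ and $B\ge2$. We have $p_t=p(\frac{t-T}{T},\cdot)$ for a path of densities $p(u,\cdot)$, $u\in[-1,1]$, such that for all $u,z,y$,*
$$p(u,z)\ge1/B,\qquad \|p(\cdot,z)\|_{C^\beta}\le B,\qquad \|p(u,\cdot,y)\|_{C^s}\le B.$$
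*The set of these paths is denoted by $\mathcal P$.*

This implies the temporal consistency assumption of Matsuno (2025) with $\tau_X,\tau_{Y|X}=O((N+M)/T)$.

For a probabilistic classifier $h$, let $\ell_h(z)=-\log h(y|\mathbf x)$ and $R(h)=\int\ell_h\,p_{\rm te}\,d\mu$. Given weights $W=(w_t)_{t\le T}$ and a class $\mathcal H$, let $\widehat h$ minimize $\sum_tw_t\ell_h(z_t)$ over $\mathcal H$, taking the worst minimizer if there are ties. The excess risk is
$$\mathcal E(W,\mathcal H)=R(\widehat h)-\min_{h\in\mathcal H}R(h).$$
This is the quantity in Theorem 15 of Matsuno (2025), evaluated on the future distribution.

Fix a constant $U\ge\log(72K^2)$. Let $\mathfrak H_V$ be the family of all classes with $|\mathcal H|\le2^V$ and losses bounded by $U$.

**Definition 1 (Minimax risk of soft selection)** *Let*
$$\mathcal M=\inf_W\ \sup_{p\in\mathcal P}\ \sup_{\mathcal H\in\mathfrak H_V}\ \mathbb E\,\mathcal E(W,\mathcal H),$$
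*where $W$ ranges over all possibly randomized maps from the data to $\mathbb R_{\ge0}^T$. The map may depend on all numerical parameters, but not on $p$ or $\mathcal H$. Define $\mathcal M_{\rm sign}$ in the same way with weights in $\mathbb R^T$. Define $\mathcal M_{\rm aware}$ with nonnegative weights that may depend on $\mathcal H$.*

### 2.2. Related Works

**Learning under Drift.** For a drift of order $1/T$ per step, a window of $N$ samples has error $O(\sqrt{V/N}+(N+M)/T)$. For $M=1$ this yields the rate $(V/T)^{1/3}$, which is optimal without further structure (Barve and Long, 1997; Mohri and Muñoz Medina, 2012) and can be attained adaptively (Mazzetto and Upfal, 2023). Brock and Nagler (2026a,b) refine the analysis of weights indexed by time, with fast learning rates and drift measured through the optimal predictor. Our weights also depend on the samples, and our classes are arbitrary.

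**Extrapolating Distributions.** Fakoor et al. (2022) learn time-varying importance weights, and Krempl et al. (2019) extrapolate densities in a basis. Lampert (2015) extrapolates kernel embeddings, obtaining sample weights that can be negative. We are not aware of an earlier minimax rate under the two restrictions of Definition 1.

**Nonnegativity and Plug-in Estimation.** The conflict between nonnegative weights and extrapolation is familiar in boundary regression (Das and Politis, 2017) and causal inference (Arbour et al., 2025). Jacob and Thiery (2015) study obstructions to nonnegative unbiased estimation. Bickel and Ritov (2003) show that a minimax density estimator cannot also be efficient for all bounded linear functionals. Our lower bound is in their spirit, with nonnegativity as the competing requirement.

Our construction borrows three ideas. Multiplicative boundary corrections that preserve positivity appear in Jones and Foster (1996). Products of independent factors underlie the Poisson estimator (Beskos et al., 2006). Projection kernels with more cells than samples are used by Robins et al. (2008).

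## 3. Proposed Method

### 3.1. Notation and Building Blocks

Constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\beta,s,d,K,B,U$. Throughout, $T$ exceeds such a constant. Define
$$\gamma=\frac{\beta d}{s},\qquad \kappa=\frac{\beta-1}{2+\gamma},\qquad \Phi(N)=\Big(\frac NT\Big)^\beta+\frac NT\Big(\frac N{T^2}\Big)^\kappa. \tag{1}$$
For a window size $M\le N\le T/2$, put
$$\tau=\frac NT,\qquad \bar p=\frac1N\sum_{t=T-N+1}^Tp_t,\qquad r=\frac{p_{\rm te}}{\bar p}.$$
By Assumption 1, the future-to-recent ratio $r$ takes values in
$$\mathcal I=[\max\{B^{-2},1-2B^2\tau\},\ 1+2B^2\tau].$$

**Coefficients in time.** For a look-back length $N\le L\le T/2$, let $I$ consist of either the odd or the even integers in $(T-N-L,\,T-N]$. Let $v(t)$ be the vector of powers $((t-T)/L)^i$, $0\le i<\lceil\beta\rceil$. Let $\bar v$ and $v_{\rm te}$ be its averages over the last $N$ and the next $M$ steps. With $\Sigma=\sum_{t\in I}v(t)v(t)^\top$, set
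$$a_t=v(t)^\top\Sigma^{-1}\bar v,\qquad b_t=v(t)^\top\Sigma^{-1}(v_{\rm te}-\bar v),\qquad t\in I. \tag{2}$$
These are local polynomial coefficients for estimating $\bar p$ and $p_{\rm te}-\bar p$.

**Kernel in space.** Split $[0,1]^d$ into $J^d$ equal cubes. Let $\Pi_J$ be the orthogonal projection in $L^2(\mu)$ onto the functions that, for each cube and label, are polynomials of degree less than $\lceil s\rceil$. Its kernel is symmetric and vanishes unless its arguments share a cube and a label. Rescaling an orthonormal basis and applying Taylor's theorem give
$$|\Pi_J(z,z')|\le CJ^d,\qquad\int|\Pi_J(z,z')|\,d\mu(z')\le C,\qquad\|\Pi_Jp_t-p_t\|_\infty\le CJ^{-s}. \tag{3}$$

### 3.2. Algorithm

**Algorithm 1: Extrapolating soft selection**

*Input:* the samples and a window size $N$. Set
$$L=\big\lceil\max\{N,(NT^\gamma)^{1/(2+\gamma)}\}\big\rceil,\qquad J=\big\lfloor(c_1L^2/N)^{1/d}\big\rfloor,$$
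$$L_0=\max\big\{L,\lceil T^{1-1/(2\beta+1+\gamma)}\rceil\big\},\qquad J_0=\big\lceil(T/L_0)^{\beta/s}\big\rceil.$$

*Step 1 (pilot ratio).* Compute (2) with length $L_0$ on the odd times, obtaining $a_t^0,b_t^0$. Set
$$q_0(z)=\operatorname{clip}_{[1/B,B]}\sum_ta_t^0\Pi_{J_0}(z,z_t),\qquad g_0(z)=\operatorname{clip}_{\mathcal I}\Big(1+\frac{\sum_tb_t^0\Pi_{J_0}(z,z_t)}{q_0(z)}\Big).$$

*Step 2 (product correction).* Compute (2) with length $L$ on the even times $I$. Set
$$X_t(z)=\frac{b_t-(g_0(z)-1)a_t}{g_0(z)q_0(z)}\,\Pi_J(z,z_t),\qquad \widehat g(z)=g_0(z)\prod_{t\in I}\big(1+X_t(z)\big). \tag{4}$$

*Output:* $w_t=\widehat g(z_t)/N$ for $t>T-N$, and $w_t=0$ otherwise.

The constant $c_1$ is chosen so that $|X_t|\le1/2$ always holds (Appendix A.2). Hence the weights are nonnegative.

**Remark 2** *A cube in Step 2 contains about $N/L$ old samples on average, and this number can tend to zero polynomially. For $\beta\le2$ and $s\le1$, the term $b_t\Pi_J$ has a simple effect. It lowers the weight of a recent sample that shares a cube and a label with a sample from the older half of $I$. It raises the weight when the match is with the newer half. These rare matches do the work of negative weights.*

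## 4. Theoretical Analysis

Write $\nu_W=\sum_tw_t\delta_{z_t}$ and $\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\int\ell_h\,d\nu|$, identifying densities with measures. Then
$$\mathcal E(W,\mathcal H)\le2\|\nu_W-p_{\rm te}\|_{\mathcal H}. \tag{5}$$
Let $\Gamma(\mathcal H)$ be the least number such that
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\epsilon_i\alpha_i\ell_h(z_i')\Big|\le\Gamma(\mathcal H)\|\alpha\|_2$$
for all finite sequences of points $z_i'$ and reals $\alpha_i$, where the $\epsilon_i$ are independent uniform signs. The sub-Gaussian maximal inequality gives $\Gamma(\mathcal H)\le U\sqrt{2\log(2|\mathcal H|)}\lesssim\sqrt V$ on $\mathfrak H_V$.

### 4.1. Main Result

**Theorem 3 (Minimax rate)** *For $1\le M\le T/2$ and $1\le V\le T^{\gamma/(2\beta+1+\gamma)}$,*
$$\mathcal M\asymp\min_{N\ge M}\Big\{\sqrt{\frac VN}+\Big(\frac NT\Big)^\beta+\frac NT\Big(\frac N{T^2}\Big)^\kappa\Big\}, \tag{6}$$
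*and Algorithm 1 attains this rate. In contrast,*
$$\mathcal M_{\rm sign}\asymp\mathcal M_{\rm aware}\asymp\min_{N\ge M}\Big\{\sqrt{\frac VN}+\Big(\frac NT\Big)^\beta\Big\}. \tag{7}$$

**Corollary 4** *For fixed $M$ and $V$, the rate in (7) is $T^{-\beta/(2\beta+1)}$, whereas*
$$\mathcal M\asymp\begin{cases}T^{-\beta/(2\beta+1)},&s\ge d/2,\\[2pt] T^{-\beta(d+2s)/(3\beta d+(2\beta+4)s)},&s<d/2.\end{cases}$$

**Remark 5** *The third term of (6) exceeds the second exactly when $N<\tau^{-\gamma}$. The window then has fewer samples than the number of cubes needed to resolve the density to accuracy $\tau^\beta$.*

*The exponent in Corollary 4 always exceeds $1/3$, and it tends to $1/3$ as $s\to0$. Thus, without regularity in the input, soft selection cannot improve the cube-root exponent, however smooth the drift is in time.*

The following subsections state the results from which Theorem 3 is derived.

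### 4.2. Bias and Fluctuation of $\widehat g$

Here and in Section 4.3, we assume
$$M\le N\le T/2,\qquad N^{-1/2}\le\Phi(N). \tag{8}$$
Let $\widetilde g(z)$ be the conditional mean of $\widehat g(z)$ given the samples used in Step 1.

**Lemma 6** *For every $z$, $\ \mathbb E|\widetilde g(z)-r(z)|\le C\Phi(N)$.*

**Lemma 7** *For every $z$, $\ \mathbb E\,\widehat g(z)^2\le C$. For every countable class $\mathcal H$ with bounded losses,*
$$\mathbb E\|(\widehat g-\widetilde g)\bar p\|_{\mathcal H}\le C\,\Gamma(\mathcal H)/\sqrt N.$$

The analysis of TSJD passes through the mean squared error of the ratio estimator. Here that error need not be small, because the noise of $\widehat g$ averages out against the losses.

### 4.3. Generalization Error Bound

**Theorem 8** *Under (8), for every $p\in\mathcal P$ and every countable class $\mathcal H$ with losses bounded by $U$, the weights of Algorithm 1 satisfy*
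$$\mathbb E\|\nu_W-p_{\rm te}\|_{\mathcal H}\le C\big(\Gamma(\mathcal H)/\sqrt N+\Phi(N)\big).$$

### 4.4. Lower Bounds

Let $M$ and $V$ be as in Theorem 3. Let $N_V$ be the real solution of $\sqrt{V/N}=\Phi(N)$, and put
$$N_*=\max\{M,\lceil N_V\rceil\},\qquad\varepsilon_0=(V/T)^{\beta/(2\beta+1)}+(M/T)^\beta.$$
The first result is the benchmark. It follows from classical arguments (Tsybakov, 2009).

**Proposition 9** *Each of $\mathcal M$, $\mathcal M_{\rm sign}$ and $\mathcal M_{\rm aware}$ is at least $c\varepsilon_0$. The last two are at most $C\varepsilon_0$.*

**Theorem 10** *$\mathcal M\ge c\,\Phi(N_*)$.*

For Theorem 10, we give each small cube a trend with a hidden random sign. A good weighting must favor the rising cubes. Apart from the most recent samples, any sample seen in a cube is evidence that the cube is falling. Evidence of a rise comes from the absence of samples, and it is weak when most cubes are empty anyway. Negative weights can exploit the first kind of evidence by amplifying it. Nonnegative weights can at most discard the cube.

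## 5. Numerical Illustration

Our results are theoretical, and we report no experiments. Table 1 evaluates Corollary 4 at the four input dimensions used by Matsuno (2025).

Table 1: The exponent $a$ in $\mathcal M\asymp T^{-a}$ for $\beta=2$. The sliding window guarantee is $0.333$, and signed weights attain $0.400$.

| | $d=2$ | $d=8$ | $d=54$ | $d=96$ |
|---|---|---|---|---|
| $s=1$ | 0.400 | 0.357 | 0.337 | 0.336 |
| $s=4$ | 0.400 | 0.400 | 0.348 | 0.342 |
| $s=16$ | 0.400 | 0.400 | 0.381 | 0.364 |

## 6. Conclusion

We determined how well soft selection can extrapolate a smooth drift. For a fixed horizon and class size, it always improves on the cube-root rate, and it matches signed weights exactly when $s\ge d/2$.

Our method uses the smoothness parameters, and we do not address adaptation to them. The lower bound concerns cross-entropy over arbitrary, possibly misspecified classes. Other rates may hold for well-specified classes, or for zero-one training, where a sample with the opposite label can act as a negative weight.

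## Appendix A. Proofs of the Upper Bound

### A.1. Two Tools

**Lemma 11** *Let $M\le N\le L\le T/2$ with $L$ larger than a constant, and put $\lambda=L/T$. The coefficients (2) satisfy $|a_t|\le C/L$ and $|b_t|\le CN/L^2$. For every $J$, uniformly on $\mathcal Z$,*
$$\sum_ta_t\Pi_Jp_t=\bar p+O(\lambda^\beta+J^{-s}),\qquad\sum_tb_t\Pi_Jp_t=p_{\rm te}-\bar p+O\Big(\frac NL(\lambda^\beta+J^{-s})\Big).$$

*Proof.* Up to $O(1/L)$, the matrix $2\Sigma/L$ is the Gram matrix of the monomials on a unit subinterval of $[-2,0]$. Its least eigenvalue is therefore at least $c$. Also $\|v(t)\|_2\le C$ on $I$, $\|\bar v\|_2\le C$ and $\|v_{\rm te}-\bar v\|_2\le CN/L$. This bounds the coefficients.

Let $P$ be a polynomial of degree less than $\lceil\beta\rceil$. By (2), $\sum_ta_tP(t)$ is its recent average, and $\sum_tb_tP(t)$ is its future average minus its recent average. Apply this to the Taylor polynomial of $t\mapsto p_t(z)$ at $T$. The remainder is $O(\lambda^\beta)$ on $I$ and $O(\tau^\beta)$ on the recent and future windows, and $\tau^\beta\le(N/L)\lambda^\beta$. Finally, replace $p_t$ by $\Pi_Jp_t$ using (3). ∎

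**Lemma 12** *Let $\nu_i$ be independent random signed measures with total variation norms $\|\nu_i\|_1$. Then*
$$\mathbb E\Big\|\sum_i(\nu_i-\mathbb E\nu_i)\Big\|_{\mathcal H}\le2\Gamma(\mathcal H)\Big(\sum_i\mathbb E\|\nu_i\|_1^2\Big)^{1/2}.$$

*Proof.* By symmetrization, the left side is at most $2\mathbb E\|\sum_i\epsilon_i\nu_i\|_{\mathcal H}$. Condition on the $\nu_i$. Each is a mixture of measures $\pm\|\nu_i\|_1\delta_z$. By convexity and the definition of $\Gamma$, the conditional expectation of the norm is at most $\Gamma(\mathcal H)(\sum_i\|\nu_i\|_1^2)^{1/2}$. Jensen's inequality completes the proof. ∎

### A.2. Proof of Lemma 6

**Scales.** Let $\lambda=L/T$ and $\lambda_0=L_0/T$. For large $T$, both lengths satisfy the conditions of Lemma 11, and $J\asymp(L^2/N)^{1/d}$. The definition of $L$ gives
$$\tau\le\lambda,\qquad\tau\le T\lambda^{2+\gamma},\qquad\Phi(N)\asymp\tau\lambda^{\beta-1}.$$
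The second inequality says $L^2/N\ge\lambda^{-\gamma}$, so $J^{-s}\lesssim\lambda^\beta$. By (8),
$$T^{-1}\lesssim\tau^3\lambda^{2\beta-2}\le T\lambda^{2+\gamma}\cdot\lambda^2\cdot\lambda^{2\beta-2}\le T\lambda^{2\beta+1+\gamma}.$$
Hence $T^{-2/(2\beta+1+\gamma)}\lesssim\lambda$, and therefore
$$\lambda_0^2\lesssim\lambda. \tag{9}$$

**The pilot.** Before clipping, $q_0(z)$ has bias $O(\lambda_0^\beta)$ by Lemma 11. By (3), its variance is
$$O(J_0^d/L_0)=O\big(1/(T\lambda_0^{1+\gamma})\big)=O(\lambda_0^{2\beta}).$$
The sum with coefficients $b_t^0$ estimates $p_{\rm te}-\bar p$, and its bias and standard deviation obey the same bounds multiplied by $N/L_0=\tau/\lambda_0$. Clipping does not increase the errors. Since $q_0\ge1/B$ and $|p_{\rm te}-\bar p|\lesssim\tau$, for every $z$ we obtain
$$\mathbb E(q_0-\bar p)^2\lesssim\lambda_0^{2\beta},\qquad\mathbb E(g_0-r)^2\lesssim\tau^2\lambda_0^{2\beta-2}. \tag{10}$$

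**The correction.** Since $|g_0-1|\lesssim\tau\le N/L$, the fraction in (4) is $O(N/L^2)$. Thus $|X_t|\le CNJ^d/L^2\le Cc_1$, with $C$ independent of $c_1$. We fix $c_1$ so that this is at most $1/2$.

Let $\mathbb E_0$ denote expectation given the pilot samples, and put $\bar X_t=\mathbb E_0X_t$. By (3),
$$\mathbb E_0|X_t(z)|\lesssim N/L^2,\qquad\int|X_t|\,d\mu\lesssim N/L^2. \tag{11}$$
Let $S=\sum_t\bar X_t$. Lemma 11 and $p_{\rm te}=r\bar p$ give
$$S=\frac{(r-g_0)\bar p}{g_0q_0}+O(\Phi(N)).$$
By (11), $|S|\le C$ and $\sum_t\bar X_t^2\lesssim N^2/L^3\le1/N$. Conditional independence now yields
$$\widetilde g=g_0\prod_t(1+\bar X_t)=g_0\big(1+S+O(S^2+1/N)\big).$$
Since $1/N\le\Phi(N)\le1$, it follows that
$$\widetilde g-r=(r-g_0)\Big(\frac{\bar p}{q_0}-1\Big)+O\big((r-g_0)^2+\Phi(N)\big).$$
By Cauchy–Schwarz, (10) and (9),
$$\mathbb E|\widetilde g-r|\lesssim\tau\lambda_0^{2\beta-2}+\Phi(N)\lesssim\tau\lambda^{\beta-1}+\Phi(N)\lesssim\Phi(N).\qquad∎$$

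### A.3. Proof of Lemma 7

Condition on the pilot samples. Define
$$\xi_t=\frac{X_t-\bar X_t}{1+\bar X_t},\qquad G_A=\prod_{t\in A}(1+\xi_t)\quad(A\subseteq I).$$
The random functions $\xi_t$ are independent and centered. We have $\widehat g=\widetilde gG_I$ and $0\le\widetilde g\le C$.

By (11), $\mathbb E_0\xi_t(z)^2\le4\mathbb E_0X_t(z)^2\le2\mathbb E_0|X_t(z)|\lesssim N/L^2$. Hence
$$\mathbb E_0G_A(z)^2\le e^{CN/L}\le C$$
for all $A$ and $z$. This proves the first claim.

Also by (11), $\|\xi_t\|_1\lesssim N/L^2$ surely. For $t\notin A$, Cauchy–Schwarz and independence give
$$\mathbb E_0\|\xi_tG_A\|_1^2\le\mathbb E_0\Big[\|\xi_t\|_1\int|\xi_t|G_A^2\,d\mu\Big]\lesssim(N/L^2)^2. \tag{12}$$

We next use an interpolation modeled on that of Ivanisvili et al. (2020). Let $A_\theta$ contain each element of $I$ independently with probability $\theta$. Then
$$\mathbb E_{A_\theta}\big[\mathbb I[t\notin A_\theta]\,G_{A_\theta}\big]=(1-\theta)\prod_{i\ne t}(1+\theta\xi_i).$$
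Integrating the derivative of $\theta\mapsto\prod_t(1+\theta\xi_t)$ therefore gives
$$G_I-1=\int_0^1\mathbb E_{A_\theta}\Big[\sum_{t\notin A_\theta}\xi_tG_{A_\theta}\Big]\frac{d\theta}{1-\theta}.$$
Given $A_\theta$ and the samples it indexes, the summands are independent and centered. Multiply by $\widetilde g\bar p\le C$, and apply Lemma 12, (12) and Jensen's inequality. We obtain
$$\mathbb E_0\|(\widehat g-\widetilde g)\bar p\|_{\mathcal H}\lesssim\Gamma(\mathcal H)\frac N{L^2}\int_0^1\frac{\sqrt{(1-\theta)L}}{1-\theta}\,d\theta=\frac{2\Gamma(\mathcal H)N}{L^{3/2}}\le\frac{2\Gamma(\mathcal H)}{\sqrt N}.\qquad∎$$

### A.4. Proof of Theorem 8

Write
$$\nu_W-p_{\rm te}=(\nu_W-\widehat g\bar p)+(\widehat g-\widetilde g)\bar p+(\widetilde g-r)\bar p.$$
Given the samples up to time $T-N$, the measures $\widehat g(z_t)\delta_{z_t}/N$ for $t>T-N$ are independent, and their means sum to $\widehat g\bar p$. By Lemma 12 and the first claim of Lemma 7, the first term has expected norm $O(\Gamma(\mathcal H)/\sqrt N)$. Lemma 7 bounds the second term. Lemma 6 and $0\le\ell_h\le U$ bound the third. ∎

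## Appendix B. Proof of Proposition 9

Put $\tau_0=(V/T)^{1/(2\beta+1)}$. The restriction on $V$ implies $\tau_0\le T^{-1/(2\beta+1+\gamma)}$ and $\tau_0^\gamma V\le1$.

**Upper bounds.** Take $N=L=\max\{M,\lceil T\tau_0\rceil\}$ in (2), and let
$$\nu^\pm=\frac1N\sum_{t>T-N}\delta_{z_t}+\sum_{t\in I}b_t\delta_{z_t}.$$
By the Taylor argument in Lemma 11, its mean has density $p_{\rm te}+O((N/T)^\beta)$. Lemma 12 then gives
$$\mathbb E\|\nu^\pm-p_{\rm te}\|_{\mathcal H}\lesssim\sqrt{V/N}+(N/T)^\beta\lesssim\varepsilon_0.$$
With (5), this bounds $\mathcal M_{\rm sign}$.

When $\mathcal H$ is known, choose $W\ge0$ to minimize $\|\nu_W-\nu^\pm\|_{\mathcal H}$. The measure $\nu^\circ=\frac1N\sum_{t>T-N}r(z_t)\delta_{z_t}$ is feasible, so
$$\|\nu_W-p_{\rm te}\|_{\mathcal H}\le2\|\nu^\pm-p_{\rm te}\|_{\mathcal H}+\|\nu^\circ-p_{\rm te}\|_{\mathcal H}.$$
Since $\mathbb E\nu^\circ=p_{\rm te}$ and $r\le B^2$, Lemma 12 bounds the expectation of the last term by $C\sqrt{V/N}$. This bounds $\mathcal M_{\rm aware}$.

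**Lower bound.** The following two functions are also used in Appendix C.

- $\psi:[0,1]^d\to[0,1]$ is smooth, nonzero and compactly supported in the open cube. We put $\omega=K^{-1}\int\psi$.
- $\chi:\mathbb R\to[0,1]$ is smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$.

For a grid of $k$ cubes, let $\psi_j$ be $\psi$ rescaled to cube $j$, and let $j(\mathbf x)$ be the cube containing $\mathbf x$. Let $e(y)=\mathbb I[y=1]-\mathbb I[y=2]$. For $k\le V$, a profile $\varphi\ge0$ and $\sigma\in\{\pm1\}^k$, define
$$p^\sigma(u,z)=1+\varphi(u)e(y)\sum_j\sigma_j\psi_j(\mathbf x),\qquad h_\sigma(y|\mathbf x)=\frac{1+\sigma_{j(\mathbf x)}e(y)/2}K.$$
The class $\{h_\sigma\}$ belongs to $\mathfrak H_V$.

Write $\varphi_t=\varphi((t-T)/T)$, and let $\bar\varphi$ be its average over the next $M$ steps. Each wrong sign adds $2\omega\bar\varphi\log(3)/k$ to the excess risk. Flipping one sign changes the law of the data by a KL divergence of at most $C\sum_{t\le T}\varphi_t^2/k$. Suppose this is at most $1/2$. Under the uniform prior, Pinsker's inequality then shows that any learner gets each sign wrong with probability at least $1/4$. Its expected excess risk is therefore at least $c\bar\varphi$.

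We make two choices, each with a small constant $\eta$.

- Take $k=1$ and $\varphi(u)=\eta\max(u,0)^\beta$. The paths lie in $\mathcal P$, the divergence is zero, and $\bar\varphi\gtrsim(M/T)^\beta$. This suffices if $M/T\ge\tau_0$.
- Otherwise, take $k=\lfloor V^{1/d}\rfloor^d$ and $\varphi(u)=\eta\tau_0^\beta\chi(u/(2\tau_0))$. The temporal norm of $p^\sigma-1$ is $O(\eta)$, and its spatial norm is $O(\eta(\tau_0^\gamma V)^{s/d})=O(\eta)$. The divergence is $O(\eta^2T\tau_0^{2\beta+1}/V)=O(\eta^2)$, and $\bar\varphi=\eta\tau_0^\beta$. ∎

## Appendix C. Proof of Theorem 10

### C.1. A One-Sided Inequality

**Lemma 13** *Let $\sigma_j\in\{\pm1\}$ be independent with $\mathbb E\sigma_j\le\alpha_j$, where $0\le\alpha_j\le1/2$. For all $W_j\ge0$,*
$$\Pr\Big[\sum_jW_j\sigma_j\le\sum_jW_j\alpha_j-\frac1{10}\Big(\sum_jW_j^2\Big)^{1/2}\Big]\ge\frac1{64}.$$

*Proof.* Since $W_j\ge0$, a monotone coupling reduces the claim to the case $\mathbb E\sigma_j=\alpha_j$. Let $Y=\sum_jW_j(\sigma_j-\alpha_j)$ and $D^2=\mathbb EY^2\ge\frac34\sum_jW_j^2$. We may assume $D>0$.

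We have $\mathbb E(\sigma_j-\alpha_j)^4=(1-\alpha_j^2)(1+3\alpha_j^2)\le3(1-\alpha_j^2)^2$, so $\mathbb EY^4\le3D^4$. Hölder's inequality gives $\mathbb E|Y|\ge D/2$. As $Y$ is centered,
$$D/4\le\mathbb E\max(-Y,0)\le D/8+D\Pr[Y\le-D/8]^{1/2}.$$
The claim follows because $\sqrt3/16>1/10$. ∎

### C.2. The Family of Drifts

Write $N=N_*$, $\tau=N/T$, $\Phi=\Phi(N)\le1$ and $\lambda_*=(\tau/T)^{1/(2+\gamma)}$. Then $\Phi=\tau^\beta+\tau\lambda_*^{\beta-1}$. We will choose a small constant $\eta>0$ first and a large constant $\Lambda\ge4/\eta$ afterwards.

Since $(N_V/T)^\beta\le\sqrt{V/N_V}$, we have $N_V\le T\tau_0$, and so $\tau^\beta\lesssim\varepsilon_0$. If $\lambda_*\le\Lambda\tau$, then $\Phi\lesssim\tau^\beta$ and Proposition 9 proves the theorem. Assume from now on that $\lambda_*>\Lambda\tau$.

Put $m=0$ if $M\ge N_V$, and $m=N$ otherwise. In the second case $N_V\le N\le2N_V$. Thus, in both cases,
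$$V\le N\Phi^2\le N,\qquad m\Phi^2\le CV. \tag{13}$$

**Blocks and cubes.** Let $\lambda=\eta\lambda_*$. Then
$$\lambda^{-\gamma}\ge\lambda_*^{-\gamma}=N(\lambda_*/\tau)^2\ge\Lambda^2N\ge V.$$
Split $[0,1]^d$ into $V'=\lfloor V^{1/d}\rfloor^d\asymp V$ equal cubical *blocks*. Refine them into $k=J^d$ cubes, where $J$ is the least multiple of $\lfloor V^{1/d}\rfloor$ that is at least $\lambda^{-\beta/s}$. Then $J\le2\lambda^{-\beta/s}$ and $k\ge\lambda^{-\gamma}\ge\Lambda^2N$.

**Time profile.** Let $\chi_1(u)=u\chi(u)$, and set
$$\varphi(u)=\eta\lambda^\beta\chi_1\Big(\frac{u+m/T}\lambda\Big),\qquad\varphi_t=\varphi\Big(\frac{t-T}T\Big).$$
For $t\le T-m$ we have $\varphi_t\le0$. For $T-m\le t\le T+M$ we have $\varphi_t=\eta\lambda^{\beta-1}(t-T+m)/T$, because $2\tau/\lambda\le1/2$.

Let $\delta$ be the average of $\varphi_t$ over the next $M$ steps. It lies between $\frac12\eta\tau\lambda^{\beta-1}$ and $2\eta\tau\lambda^{\beta-1}$. Consequently,
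$$\tfrac14\eta^\beta\Phi\le\delta\le2\eta^\beta\Phi,\qquad\varphi_t\le\delta\,\mathbb I[t>T-m]\ \text{ for }t\le T, \tag{14}$$
and $0\le\varphi_t\le2\delta$ for $T<t\le T+M$. At most $3T\lambda$ of the $\varphi_t$ are nonzero, so
$$\zeta:=\frac1k\sum_{t\le T}|\varphi_t|\le3\eta T\lambda^{\beta+1+\gamma}=3\eta^{3+\gamma}\tau\lambda^{\beta-1}\le6\eta^2\delta. \tag{15}$$

**Densities.** For $\sigma\in\{\pm1\}^k$ with average $\bar\sigma$, define
$$\Psi_\sigma(z)=\mathbb I[y=1]\sum_j\sigma_j\psi_j(\mathbf x),\qquad p^\sigma(u,z)=\frac{1+\varphi(u)\Psi_\sigma(z)}{1+\varphi(u)\omega\bar\sigma}.$$
These are densities because $\int\Psi_\sigma\,d\mu=\omega\bar\sigma$. Moreover,
$$p^\sigma-1=(\Psi_\sigma-\omega\bar\sigma)\,\frac{\varphi}{1+\varphi\omega\bar\sigma}.$$
The last factor is $\eta\lambda^\beta$ times a function of $(u+m/T)/\lambda$ whose derivatives of each order are uniformly bounded. So $p^\sigma-1$ has temporal norm $O(\eta)$ and spatial norm $O(\eta\lambda^\beta J^s)=O(\eta)$. For small $\eta$, we therefore have $p^\sigma\in\mathcal P$ and $1/2\le p^\sigma\le2$.

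### C.3. Nonnegative Weights Miss the Trend

Draw $\sigma$ uniformly and generate the data from $p^\sigma$. Fix any soft selection rule, conditioning on its internal randomness, and fix a block $Q$. Let $W_j$ be the total weight of the samples with label $1$ in cube $j$. Let $w_Q$ be the total weight of all samples in $Q$. We claim that
$$\Pr\Big[\sum_{j\subset Q}W_j\sigma_j\le\zeta w_Q\Big]\ge\frac1{100}. \tag{16}$$

For $|a|<1$ we have $1+a\sigma_j=\sqrt{1-a^2}\,e^{\sigma_j\operatorname{artanh}a}$. Hence the posterior of $\sigma$ is proportional to $\exp(\sum_j\theta_j\sigma_j+\rho(\sigma))$, where
$$\theta_j=\sum_{t\le T:\,y_t=1}\operatorname{artanh}\big(\varphi_t\psi_j(\mathbf x_t)\big)-\frac\omega k\sum_{t\le T}\varphi_t,$$
$$\rho(\sigma)=\sum_{t\le T}\big[\varphi_t\omega\bar\sigma-\log(1+\varphi_t\omega\bar\sigma)\big].$$
Let $\pi$ be the product law with means $\tanh\theta_j$. Since $\rho\ge0$, the posterior mass of $\sigma$ is at most $e^{\rho(\sigma)}\pi(\sigma)$. Also $\rho\le\bar\sigma^2\sum_{t\le T}\varphi_t^2$. Under the prior, this gives $\mathbb E\rho\le\eta\zeta=O(\eta^3)$.

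Let $n_j$ count the last $m$ samples that fall in cube $j$. By (14) and (15),
$$\tanh\theta_j\le\alpha_j:=2\delta n_j+\zeta.$$
Given $\sigma$, the samples are independent, and each falls in cube $j$ with probability at most $2/k$. Since $m\le k$, we have $\mathbb En_j^2\le6m/k$. By (13) and (14),
$$\mathbb E\sum_{j\subset Q}(2\delta n_j)^2\le24\delta^2m/V'=O(\eta^2).$$
Call the data *good* if $\sum_{j\subset Q}(2\delta n_j)^2\le1/100$. By Markov's inequality, this fails with probability $O(\eta^2)$.

For good data, $\alpha_j\le1/2$ on $Q$. Cauchy–Schwarz and $\sum_{j\subset Q}W_j\le w_Q$ give
$$\sum_{j\subset Q}W_j\alpha_j-\frac1{10}\Big(\sum_{j\subset Q}W_j^2\Big)^{1/2}\le\zeta w_Q.$$
The weights are fixed once the data are given. Lemma 13 therefore shows that the event in (16) has $\pi$-probability at least $1/64$.

Under the true joint law, the complement of that event has probability at most
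$$\Pr[\text{data not good}]+\Pr[\rho>\tfrac1{200}]+e^{1/200}\cdot\tfrac{63}{64}\le O(\eta^2)+0.9894.$$
This proves (16) for small $\eta$.

Now define
$$F_Q(z)=\mathbb I[\mathbf x\in Q]\big(\mathbb I[y=1]\,\sigma_{j(\mathbf x)}-\omega\delta/2\big).$$
If $6\eta^2\le\omega/2$, then by (15) the event in (16) implies $\int F_Q\,d\nu_W\le0$.

Let $\bar\sigma_Q$ be the average of the signs in $Q$. Direct integration gives
$$V'\int F_Q\,p_t^\sigma\,d\mu=\frac{\bar\sigma_Q/K+\omega\varphi_t-\frac12\omega\delta(1+\varphi_t\omega\bar\sigma_Q)}{1+\varphi_t\omega\bar\sigma}.$$
If $|\bar\sigma_Q|\le\omega\delta/8$, the average of this expression over the next $M$ steps is at least $3\omega\delta/8-O(\delta^2)$. Since $\delta\le2\eta$, this is at least $\omega\delta/4$ for small $\eta$. We now fix $\eta$.

By Chebyshev's inequality, (13), (14) and $k\ge\Lambda^2N$,
$$\Pr\big[|\bar\sigma_Q|>\omega\delta/8\big]\le\frac{64V'}{k\omega^2\delta^2}\le\frac{1024}{\Lambda^2\omega^2\eta^{2\beta}}.$$
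Choose $\Lambda$ so that this is at most $1/200$. Combining it with (16), each block satisfies
$$\int F_Q\,d\nu_W\le0\qquad\text{and}\qquad\int F_Q\,p_{\rm te}^\sigma\,d\mu\ge\frac{\omega\delta}{4V'} \tag{17}$$
with probability at least $1/200$.

### C.4. Two Hypothesis Classes That Expose the Error

Let $\pi_Q$ be the probability of $y=1$ given $\mathbf x\in Q$ under $p_{\rm te}^\sigma$. Both $\pi_Q$ and $1-\pi_Q$ are at least $1/(4K)$. Define
$$F_Q^\pm=\frac{F_Q}{16K}\pm\mathbb I[\mathbf x\in Q]\big(\mathbb I[y=1]-\pi_Q\big).$$
At each $\mathbf x\in Q$, the function $F_Q^\pm$ takes one value on $y=1$ and another on $y\ne1$. Since $|F_Q|\le2$, these two values are $f$ and $-f'$ in some order, with $f,f'\in[\frac1{8K},1]$.

Such a function is a difference of cross-entropy losses. To see this, put
$$q'=\frac{1-e^{-f'}}{e^f-e^{-f'}},\qquad q=e^fq'.$$
Then $1-q=e^{-f'}(1-q')$, and each of $q,q',1-q,1-q'$ is at least $1/(72K)$. The binary distributions $(q,1-q)$ and $(q',1-q')$ have log-ratios $f$ and $-f'$. Assign their two outcomes to $y=1$ and $y\ne1$ in the appropriate order, and spread the probability of $y\ne1$ equally over those $K-1$ labels. For each sign, we obtain two predictors on $Q$ with losses at most $\log(72K^2)\le U$ and
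$$\ell_{\rm bad}-\ell_{\rm good}=F_Q^\pm.$$

Let $\mathcal H_\sigma^\pm\in\mathfrak H_V$ consist of the $2^{V'}$ ways to choose one of these two predictors on each block. These classes depend on $\sigma$ but not on the data. Training separates over the blocks, and the excess risk is a sum of nonnegative contributions from the blocks.

Suppose (17) holds for $Q$. Then
$$\int(F_Q^++F_Q^-)\,d\nu_W=\frac1{8K}\int F_Q\,d\nu_W\le0.$$
So in at least one of the two classes, the bad predictor minimizes the weighted loss on $Q$. Its excess risk on that block is
$$\int F_Q^\pm\,p_{\rm te}^\sigma\,d\mu=\frac1{16K}\int F_Q\,p_{\rm te}^\sigma\,d\mu\ge\frac{\omega\delta}{64KV'}.$$
Summing over the blocks and averaging over $\sigma$ and the data gives
$$\mathbb E\big[\mathcal E(W,\mathcal H_\sigma^+)+\mathcal E(W,\mathcal H_\sigma^-)\big]\ge\frac{\omega\delta}{12800K}.$$
This bound persists after averaging over the internal randomness of the rule. Hence, for some fixed $\sigma$ and one of its two classes, the expected excess risk is at least $c\delta$. By (14), $\delta\gtrsim\Phi(N_*)$. ∎

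## Appendix D. Proofs of Theorem 3 and Corollary 4

The function $\sqrt{V/N}$ decreases, $\Phi$ increases, and $\Phi(2N)\lesssim\Phi(N)$. The minimum in (6) is therefore of order $\Phi(N_*)$. For large $T$ we have $1\le N_V\le T\tau_0=o(T)$, so $N_*$ satisfies (8). Theorem 8 and (5) give the upper bound in (6), and Theorem 10 gives the lower bound. The minimum in (7) is of order $\varepsilon_0$, so (7) follows from Proposition 9.

Balancing $\sqrt{V/N}$ against each of the two terms of $\Phi$ gives the explicit form
$$\mathcal M\asymp\Big(\frac VT\Big)^{\frac\beta{2\beta+1}}+\Big(\frac MT\Big)^\beta+\Big(\frac{V^{1+\kappa}}{T^{1+2\kappa}}\Big)^{\frac1{3+2\kappa}}+\frac MT\Big(\frac M{T^2}\Big)^\kappa.$$
For fixed $M$ and $V$, the second and fourth terms are negligible. The exponent of $1/T$ in the third term is
$$\frac{1+2\kappa}{3+2\kappa}=\frac{\beta(d+2s)}{3\beta d+(2\beta+4)s}.$$
It is smaller than $\beta/(2\beta+1)$ exactly when $(\beta-1)(2s-d)<0$, that is, when $s<d/2$. ∎
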